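# The AIPW Estimator in Proportional Dimensions: General Designs, Arbitrary Sample Splits and Feasible Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Mukherjee, Sen and Sur proved a central limit theorem (CLT) for the three-way cross-fit augmented inverse probability weighting (AIPW) estimator when the dimension is proportional to the sample size. They assume isotropic Gaussian covariates, Gaussian errors and a correct logistic propensity model, and their variance depends on unknown parameters. Keeping the linear outcome model, we prove a CLT for dependent sub-Gaussian covariates, heteroskedastic errors and a misspecified propensity model. The folds may overlap, so $k$-fold cross-fitting and the estimator without sample splitting are covered. We show that the variance is universal over designs with independent entries, which extends the earlier formula beyond Gaussian covariates. For the three-way split we derive a variance formula for an arbitrary propensity learner. Finally, we construct a consistent variance estimator, confidence intervals, and a tuning rule that preserves coverage.

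## 1. Introduction

We observe i.i.d. triples $(Y_i,A_i,X_i)$, $i\le n$, with outcome $Y_i\in\mathbb R$, treatment $A_i\in\{0,1\}$ and covariates $X_i\in\mathbb R^p$. Under consistency, positivity and no unmeasured confounding, the average treatment effect is
$$\tau=\mathbb E\big[\mathbb E(Y\mid A=1,X)-\mathbb E(Y\mid A=0,X)\big].$$
The AIPW estimator [1] combines fitted outcome regressions with a fitted propensity score. Its standard theory [2] needs these fits to converge. They do not when $p/n\to\kappa>0$ and the signals are dense.

Jiang et al. [3] showed that in this regime the three-way cross-fit AIPW is still asymptotically normal under a Gaussian design, with an inflated variance. Sur's account of that work [4] leaves several problems open: non-Gaussian covariates, machine-learned nuisances, other versions of the estimator, inference, and the choice of the ridge parameter. It describes the version without sample splitting as intractable. We address these problems, with the outcome regressions fitted by least squares as in [3].

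### 1.1. Our contributions

1. We prove a CLT for general splitting schemes and convexly penalized logistic fits (Theorem 3.1). It needs no Gaussianity, no independence between covariates and no model for the true propensity. In the model of [3] with a ridge fit, dropping the split enlarges the admissible range from $\kappa<1/6$ to $\kappa<1/2$. Beyond that, least squares is undefined.
2. We prove that the variance is universal (Theorem 3.2). The limit in [3] therefore holds for the uniform and genotype designs that [4] examines by simulation.
3. We give a variance formula for the three-way split with any propensity learner (Theorem 3.4). The learner need not be consistent, convex or stable.
4. We estimate the variance consistently and obtain valid intervals, including after tuning (Theorem 3.5).

**Organization.** Section 2 gives the setting and background. Section 3 states the results, Section 4 explains the proof ideas, and Section 5 discusses limitations. The appendices contain complete proofs.

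### 1.2. Notation

Put $d=p+1$ and $Z_i=(1,X_i^\top)^\top$, and let $\mathbf Z$ have rows $Z_i^\top$. For $t\in\{0,1\}$ let $A^t=1\{A=t\}$, $\pi_t=\mathbb EA^t$ and $\Gamma_t=\mathbb E[A^tZZ^\top]$. We write $\mathbb P_S$ for the average over $i\in S$, and $P$ for expectation over a fresh $(X,A)$ with fitted quantities held fixed. Unmarked norms are Euclidean or operator norms. The law of the data may depend on $n$; the constants $c,C>0$ do not. "Whp" means with probability tending to one.

## 2. Setup

A *splitting scheme* is a fixed number $M$ of triples $(I_m,J_m,K_m)$ of deterministic subsets of $\{1,\dots,n\}$. Each set has size at least $cn$, and each $I_m$ contains some $J_{m'}$. The main examples are:

- the three-way split, which uses the six orderings of a partition $S_1,S_2,S_3$;
- $k$-fold cross-fitting, where $I_m=J_m=K_m^c$;
- no splitting, where all three sets are the full sample.

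From $I_m$ we compute a fit $\omega_m^t(x)$ of $1/\Pr(A=t\mid X=x)$. From the units of $J_m$ in arm $t$ we compute the least squares coefficient $\hat\theta_m^t$ of $Y$ on $Z$. The AIPW estimator is $\hat\tau=\hat\tau^1-\hat\tau^0$, where
$$\hat\tau^t=\frac1M\sum_{m}\mathbb P_{K_m}\big[Z^\top\hat\theta_m^t+A^t\omega_m^t(X)(Y-Z^\top\hat\theta_m^t)\big].$$
When a fit is undefined, $\hat\tau$ is set to zero. Our basic assumptions are as follows.

**(A1)** $\|v^\top Z\|_{\psi_2}\le C\|v\|$ for all $v$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**(A2)** $Y_i=Z_i^\top\theta^{(A_i)}+\epsilon_i$ with $\|\theta^{(t)}\|\le C$. Given $(X_i,A_i)$, the error has mean zero, variance $\sigma_i^2\ge c$ and fourth moment at most $C$.

**(A3)** Whp, $n^{-1}\sum_{i\in J}A_i^tZ_iZ_i^\top\succeq cI$ for all $t,m$ and all $J\subset J_m$ with $|J|\ge|J_m|-cn$.

Assumption (A3) says that least squares stays well conditioned when a small fraction of units is removed. For large $n$ it implies $d\le n$ and $\Gamma_t\succeq cI/2$. Some results also use concentration of quadratic forms.

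**(A4)** $\sup_{\|B\|\le1}\mathbb E|Z^\top BZ-\mathbb EZ^\top BZ|=o(n)$.

This holds for bounded linear images of vectors with independent, centered, sub-Gaussian entries, since the variance of the quadratic form is then $O(d)$.

**Proposition 2.1.** *Assume (A1) and $\Gamma_t\succeq cI$ for $t=0,1$. Then (A3) holds in either of the following cases:*

*(a) $d/n$ is below a sufficiently small constant;*

*(b) (A4) holds and $\limsup d/(\pi_t|J_m|)<1$ for all $t,m$.*

We consider two classes of propensity fits.

**(P) Penalized logistic regression, any scheme.** Let $\ell(s,A)=\log(1+e^s)-As$, and let $\rho_m:\mathbb R^d\to[0,\infty)$ be convex with $\rho_m(0)=0$. Let $\hat b_m$ minimize
$$L_m(b)=\mathbb P_{I_m}\ell(Z^\top b,A)+\rho_m(b)$$
over $\mathcal B$, which is either $\mathbb R^d$ or the subspace with zero intercept. Set $\omega_m^t(X)=1+\exp\{(1-2t)Z^\top\hat b_m\}$. We require that whp a minimizer exists with $\|\hat b_m\|\le R$, for a constant $R$.

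If $\rho_m$ is $c$-strongly convex this requirement is automatic, because $c\|\hat b_m\|^2/2\le L_m(0)=\log2$. That covers ridge and elastic net penalties. The maximum likelihood estimator (MLE) is treated in Theorem 3.2 and Corollary 3.3.

**(B) Any learner, three-way split.** The functions $\omega_a^0,\omega_a^1$ are produced by an arbitrary measurable rule from $(X_i,A_i)_{i\in S_a}$ and an independent random seed. We require only $P[(\omega_a^t)^4]=O_P(1)$. This holds, for example, whenever the fitted propensities are trimmed at a fixed level.

### 2.1. Background

*The Gaussian CLT.* In our scaling, Theorems 3.3 and 3.4 of [3] assume the following.

- $X\sim N(0,I_p)$, $p/n\to\kappa>0$, and $\Pr(A=1\mid X)=1/(1+e^{-X^\top\beta})$.
- The errors are Gaussian, with a fixed variance in each arm. The outcome intercepts are fixed.
- The norms of $\beta$ and of the two outcome slope vectors converge, as does the inner product of the slopes. For each of these three vectors, the empirical law of $\sqrt n$ times its entries converges in Wasserstein-2 distance.
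- The split is three-way, with $p/|S_a|\to\kappa_a<1/2$.
- The propensity is fitted without intercept, either by ridge logistic regression or by the MLE below the existence threshold of [5].

The conclusion is $\sqrt n(\hat\tau-\tau)\xrightarrow{d}N(0,\sigma_{cf}^2)$, with an explicit $\sigma_{cf}^2$.

*Other causal results in this regime.* Yadlowsky [6] established root-$n$ consistency and variance inflation for sample-split estimators. Celentano and Wainwright [7] simulate the one-, two- and three-fold AIPW, and prove consistency of a different estimator for $p>n$ under a Gaussian design with known covariance. Chen, Liu and Mukherjee [8] develop moment estimators, mainly for Gaussian designs. Lahiry, Mukherjee and Sur [9] obtain feasible inference for linear mediation models. Jain, Braun and Imaizumi [10] prove consistency without splitting for a corrected estimator, with Gaussian covariates and known assignment probabilities. We are not aware of an earlier CLT in this regime for the AIPW with a fitted propensity and either non-Gaussian covariates or overlapping folds.

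*Many controls.* Robust inference for a regression coefficient with many controls is developed in [11–13]. We take the leave-one-out estimates of error variances from Kline, Saggio and Sølvsten [12] and Jochmans [13].

## 3. Main results

It is well known that $\hat\tau$ is linear in the outcomes; see, for example, [14]. Define
$$H_m^t=\mathbb P_{J_m}[A^tZZ^\top],\qquad u_m^t=\mathbb P_{K_m}[(1-A^t\omega_m^t)Z],\qquad \hat\eta_m^t=(H_m^t)^{-1}u_m^t .$$
Let $e_{im}=n1\{i\in K_m\}/|K_m|$, $o_{im}=n1\{i\in J_m\}/|J_m|$ and $e_i=M^{-1}\sum_me_{im}$. Inserting the least squares formula gives $\hat\tau^t=n^{-1}\sum_iW_i^tY_i$, where
$$W_i^t=\frac{A_i^t}{M}\sum_m\big\{e_{im}\omega_m^t(X_i)+o_{im}Z_i^\top\hat\eta_m^t\big\},\qquad \sum_iW_i^tZ_i=\sum_ie_iZ_i. \tag{1}$$
Put $W_i=W_i^1-W_i^0$, $\delta=\theta^{(1)}-\theta^{(0)}$ and $\tau_n=n^{-1}\sum_ie_iZ_i^\top\delta$. With equal folds $e_i=1$, and $\tau_n$ is the average conditional effect in the sample. By (1),
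$$\hat\tau-\tau=(\tau_n-\tau)+\frac1n\sum_iW_i\epsilon_i. \tag{2}$$
With $\bar e_n=n^{-1}\sum_ie_i^2$, the two variance components are
$$s_n^2=\bar e_n\operatorname{Var}(Z^\top\delta),\qquad V_n=\frac1n\sum_iW_i^2\sigma_i^2 .$$
The second is random and depends on nuisance fits that do not converge. We call $V_n$ *self-averaging* if $V_n-v_n\xrightarrow{P}0$ for a deterministic sequence $v_n$. We then write $\Sigma_n=s_n^2+v_n$.

**Theorem 3.1 (CLT).** *Assume (A1)–(A3).*

*(i) Under (P) or (B), $V_n=O_P(1)$. Whp, $V_n\ge c$ and*
$$\sqrt n(\hat\tau-\tau)=s_nU_n+\sqrt{V_n}\,U_n',\qquad\text{where }(U_n,U_n')\xrightarrow{d}N(0,I_2).$$

*(ii) Under (P), $V_n$ is self-averaging for every splitting scheme. Consequently*
$$\sqrt{n/\Sigma_n}\,(\hat\tau-\tau)\xrightarrow{d}N(0,1),$$
*with $c\le\Sigma_n\le C$ for large $n$.*

We next compare a design with its *Gaussian counterpart*, in which $X$ is replaced by $N(0,I_p)$ and all other parameters are kept.

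**Theorem 3.2 (Universality).** *Suppose that:*

- *the entries of $X$ are independent, with mean zero, variance one and $\psi_2$-norm at most $C$;*
- *$\Pr(A=1\mid X)=g(X^\top\beta)$, where $\|\beta\|\le C$, $\|\beta\|_\infty\to0$, and $g:\mathbb R\to(0,1)$ is fixed with $\log g$ and $\log(1-g)$ Lipschitz;*
- *(A2) holds with $\sigma_i=\sigma^{(A_i)}$, and $\limsup d/(\pi_t|J_m|)<1$ for all $t,m$;*
- *each $\rho_m$ is a sum of functions of single coordinates (possibly zero), and (P) holds in the Gaussian counterpart.*

*Then (A1)–(A4) and (P) hold in both models. For every splitting scheme, the two values of $\Sigma_n$ differ by $o(1)$.*

**Corollary 3.3.** *The CLT of [3] stated in Section 2.1 holds, with the same $\sigma_{cf}^2$, for all independent, standardized, uniformly sub-Gaussian covariate entries. The errors may have any law satisfying (A2) with the same variances. This applies to both the ridge fit and the MLE.*

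We turn to general learners. Fix an arm $t$ and suppress it in the notation. For distinct folds $a,a'$ define
$$f_a=1-A^t\omega_a(X),\qquad \psi_a=Z^\top\Gamma_t^{-1}P[f_aZ],\qquad D_{aa'}=(\mathbb P_{S_a}-P)[\psi_af_{a'}].$$
The weight $\omega_a+\psi_a$ balances $Z$ exactly in the population. The term $D_{aa'}$ measures overfitting, since it evaluates $\psi_a$ on its own training fold.

**Theorem 3.4 (Variance for any learner).** *Assume (A1), (A4), (B), $\Gamma_t\succeq cI$, and (A2) with $\sigma_i=\sigma^{(A_i)}$. Let each fold have size $N=n/3$, and suppose $\zeta_t=d/(\pi_tN)\le1-c$. Then*
$$V_n=\sum_{t=0}^1\frac{(\sigma^{(t)})^2}{3}\sum_{a<a'}\mathcal V^t_{aa'}+o_P(1),$$
*where*
$$\begin{aligned}\mathcal V^t_{aa'}={}&\tfrac14P\big[A^t(\omega_a+\psi_a+\omega_{a'}+\psi_{a'})^2\big]\\&+\frac{\zeta_t}{4(1-\zeta_t)}\Big\{P[A^t(\psi_a+\psi_{a'})^2]+Pf_a^2+Pf_{a'}^2+2D_{aa'}+2D_{a'a}\Big\}.\end{aligned} \tag{3}$$

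The first line is the fixed-dimensional variance for the given fits. The second line splits the inflation into covariate imbalance, sampling noise and overfitting. For the true inverse propensity $\omega$ we have $\psi_a=0$, and (3) becomes
$$P\omega+\frac{\zeta_t}{2(1-\zeta_t)}(P\omega-1).$$

**Remark (self-averaging can fail under (B)).** Let $X\sim N(0,I_p)$ with $\kappa\in(0,1/6)$. Let $A$ be an independent fair coin, $\sigma_i=1$ and $Z_i^\top\delta=X_{i1}$. Take $\omega_a^t\equiv2+k_a$, where $k_a=1\{\sum_{i\in S_a}X_{i1}>0\}$. Then $\psi_a=-k_a$, $Pf_a^2=1+3k_a/2$ and $D_{aa'}=o_P(1)$. So $V_n=v(k_1,k_2,k_3)+o_P(1)$, with $v$ strictly increasing in each argument.

By the conditional CLT in Appendix B, $\sqrt n(\hat\tau-\tau)$ converges to $U+\sqrt v\,U'$, with $U'$ independent of $(U,v)$. This limit is centered and has third moment $3\mathbb E[Uv]>0$, so it is not Gaussian.

For inference, let $\tilde\theta^t$ be the least squares fit on all units in arm $t$, and let $\tilde\theta^t_{-i}$ omit unit $i$. Write $\tilde\delta=\tilde\theta^1-\tilde\theta^0=\sum_il_iY_i$, and let $\hat S$ be the sample covariance of the $Z_i$. Define
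$$\hat\sigma_i^2=Y_i(Y_i-Z_i^\top\tilde\theta^{A_i}_{-i}),\qquad \hat V_n=\frac1n\sum_iW_i^2\hat\sigma_i^2,$$
$$\hat s_n^2=\bar e_n\Big(\tilde\delta^\top\hat S\tilde\delta-\sum_il_i^\top\hat Sl_i\,\hat\sigma_i^2\Big),\qquad \hat\Sigma_n=\hat s_n^2+\hat V_n .$$

**Theorem 3.5 (Inference).** *Assume (A1)–(A3) and either (P) or (B). Then $\hat V_n-V_n$ and $\hat s_n^2-s_n^2$ are $o_P(1)$, and the following hold.*

*(i) $\sqrt{n/\hat V_n}\,(\hat\tau-\tau_n)\xrightarrow{d}N(0,1)$.*

*(ii) For $\alpha_0\in(0,1)$, the interval $\hat\tau\pm\{2\log(1/\alpha_0)\hat\Sigma_n/n\}^{1/2}$ covers $\tau$ with probability at least $1-\alpha_0-o(1)$.*

*(iii) If $V_n$ is self-averaging, as it always is under (P), then $\sqrt{n/\hat\Sigma_n}\,(\hat\tau-\tau)\xrightarrow{d}N(0,1)$.*

*(iv) Consider a fixed finite family of estimators as in (iii), indexed by $k$, and fix $r_0>0$. Let $\hat k$ minimize $\hat\Sigma_{n,k}+\upsilon_k$, where the $\upsilon_k$ are i.i.d. uniform on $[0,r_0]$ and independent of the data. Then the conclusion of (iii) holds for the selected estimator, and $\Sigma_{n,\hat k}\le\min_k\Sigma_{n,k}+r_0$ whp.*

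At the 95% level, the critical value 1.96 is thus exact under (P), and 2.45 is valid for every learner in (B). Part (iv) allows the penalty and the scheme to be chosen by the variance of $\hat\tau$ itself.

## 4. Ideas behind the proofs

*Leave-one-out.* Conditional normality in (2) requires that no weight dominates. We prove this by deleting one observation at a time, as in [15, 16].

*A nested variational problem.* The main difficulty is that $V_n$ depends on two stages of fitting, possibly on the same data. We put both stages and $V_n$ into one objective, at three separated scales. Then $V_n$ is nearly a difference quotient of optimal values, and optimal values concentrate. No state evolution is needed, which is what allows general designs and overlapping folds.

Perturbing an objective, and comparing soft minima by a Lindeberg swap, are ideas from Hu and Lu [17] and Montanari and Saeed [18]. The role of $\ell_\infty$ bounds is emphasized by Han and Shen [19]. Universality for a single regularized logistic fit is known [20, 21]. Here we need it for a functional of several dependent fits.

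*Deterministic equivalents and Hoeffding projections.* Formula (3) starts from a standard resolvent calculation; compare [22], and [23] for smallest eigenvalues. One term remains, in which each of two learners is evaluated on the other's training data. A two-sided Hoeffding projection shows that it vanishes for every learner.

## 5. Discussion

Three limitations remain. First, we keep the linear outcome model and its least squares fit. The simulations in [7] indicate that the AIPW becomes inconsistent when either is dropped. Second, for overlapping folds we show that the variance is deterministic, universal and estimable, but we do not give a closed form. Third, our results describe the AIPW as it is used, and we make no claim that it is efficient.

## Appendix A. Random matrix estimates

We use the following covariance bound [24, Theorem 5.39 and Remark 5.40]. If $v_1,\dots,v_N\in\mathbb R^k$ are i.i.d. and satisfy (A1), then with probability at least $1-2e^{-r}$,
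$$\Big\|\frac1N\sum_iv_iv_i^\top-\mathbb Ev_1v_1^\top\Big\|\le C\max\Big\{\sqrt{\tfrac{k+r}N},\tfrac{k+r}N\Big\}. \tag{4}$$
In particular, for $d\le n$ we have $\|\mathbf Z\|\le C\sqrt n$ whp and $\mathbb E\|\mathbf Z\|^2\le Cn$.

We also use the Efron–Stein inequality. For a function $f$ of independent variables, $\operatorname{Var}f\le\sum_i\mathbb E(f_i'-f)_+^2$, where $f_i'$ has the $i$th variable resampled. Also $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ for any $f_i$ not depending on the $i$th variable.

Fix $t$, assume $\Gamma_t\succeq cI$, and put $\tilde Z=\Gamma_t^{-1/2}Z$ and $v=A^t\tilde Z$. Thus $\mathbb Evv^\top=I$. Under (A4), $\tilde Z^\top B\tilde Z$ is within $o(n)$ of a constant in $L^1$. Multiplying by $A^t$ and taking expectations identifies the constant:
$$\sup_{\|B\|\le1}\mathbb E\big|\tilde Z^\top B\tilde Z-\operatorname{tr}B/\pi_t\big|=o(n). \tag{5}$$

**Lemma A.1.** *Assume (A1) and (A4). Let $cn\le N\le n$, $\zeta=d/(\pi_tN)\le1-c$ and $H=N^{-1}\sum_{i\le N}v_iv_i^\top$.*

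*(a) There is $C_0$ such that, for every fixed $\lambda>0$ and all large $n$, $\operatorname{tr}(H+\lambda I)^{-1}\le C_0n$ with probability at least $1-2e^{-c_\lambda n}$.*

*(b) Suppose also that $H\succeq cI$ whp. For deterministic $u$ and $h$ with $\|u\|,\|h\|_\infty\le C$,*
$$u^\top H^{-1}u=\frac{\|u\|^2}{1-\zeta}+o_P(1),\qquad u^\top H^{-1}\frac1N\sum_iv_ih(X_i)=u^\top\mathbb E[vh]+o_P(1).$$

*Proof.* (a) Let $\mathbf R=(H+\lambda I)^{-1}$, and let $\mathbf R_i$ omit the $i$th summand. Put $q_i=v_i^\top\mathbf R_iv_i/N$ and $q=\mathbb E\operatorname{tr}\mathbf R/(\pi_tN)$. Since $|\operatorname{tr}\mathbf R-\operatorname{tr}\mathbf R_i|\le1/\lambda$, the bounded differences inequality gives
$$\Pr(|\operatorname{tr}\mathbf R-\mathbb E\operatorname{tr}\mathbf R|>rN)\le2e^{-c\lambda^2r^2N}.$$
Together with (5), applied conditionally on $\mathbf R_i$, this gives $\mathbb E|q_i-A_i^tq|\to0$.

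The Sherman–Morrison identity $\mathbf Rv_i=\mathbf R_iv_i/(1+q_i)$ yields $d-\lambda\operatorname{tr}\mathbf R=\sum_iq_i/(1+q_i)$. Taking expectations,
$$\frac q{1+q}=\zeta-\lambda q+o(1). \tag{6}$$
Hence $\limsup q$ is bounded by a constant free of $\lambda$, which proves (a).

(b) Let $r=r(X,A)$ be bounded in $L^4$. Put $w=N^{-1}\sum_jv_jr_j$ and $w_i=w-v_ir_i/N$, so that $\mathbb E\|w\|^2$ and $\mathbb E\|w_i\|^2$ are bounded. We have
$$u^\top(\mathbf Rw-\mathbf R_iw_i)=\frac{u^\top\mathbf R_iv_i\,(r_i-v_i^\top\mathbf R_iw_i)}{N(1+q_i)},\qquad 0\le u^\top(\mathbf R_i-\mathbf R)u\le\frac{(u^\top\mathbf R_iv_i)^2}N .$$
By (A1), both differences have second moment $O(N^{-2})$. By Efron–Stein, $u^\top\mathbf Rw$ and $u^\top\mathbf Ru$ concentrate around their means. The second inequality also gives $\|\mathbb E\mathbf R_1-\mathbb E\mathbf R\|=O(1/N)$.

The variable $u^\top\mathbf R_1v_1r_1$ is bounded in $L^2$ and vanishes when $A_1^t=0$. Therefore
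$$\mathbb Eu^\top\mathbf Rw=\mathbb E\frac{u^\top\mathbf R_1v_1r_1}{1+q_1}=\frac{u^\top(\mathbb E\mathbf R)\,\mathbb E[vr]}{1+q}+o(1). \tag{7}$$
Take $r=v^\top u'$ with $\|u'\|\le C$, and use $\mathbf RH=I-\lambda\mathbf R$. This gives
$$u^\top(\mathbb E\mathbf R)u'=\frac{(1+q)\,u^\top u'}{1+\lambda(1+q)}+o(1).$$
By (6), $1+q=(1-\zeta)^{-1}+O(\lambda)+o(1)$. Take $u'=u$ for the first claim. For the second, take $u'=\mathbb E[vh]$ and use (7) with $r=h$. Finally $\|\mathbf R-H^{-1}\|\le C\lambda$ whp, so we may let $\lambda\downarrow0$. ∎

**Proof of Proposition 2.1.** It suffices to find $c_1>0$ such that each single $J\subset J_m$ with $|J|\ge|J_m|-c_1n$ satisfies the eigenvalue bound with probability at least $1-Ce^{-c_1n}$. Indeed, for small $c_2$ there are at most $e^{c_1n/2}$ ways to delete up to $c_2n$ indices, and a union bound applies. In case (a) this follows from (4).

In case (b), if $c_1$ is small then $J$ contains two disjoint batches of size at least $cn$, the first of which satisfies the hypothesis of Lemma A.1. Let $H_1,H_2$ be their normalized Gram matrices in the variables $v_i$. Let $E$ be the span of the eigenvectors of $H_1$ with eigenvalue at most $\lambda$. By Lemma A.1(a), $\dim E\le2C_0\lambda n$, except with exponentially small probability.

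Fix $\lambda$ small. Conditionally on the first batch, (4) shows that $w^\top H_2w\ge\|w\|^2/2$ on $E$ and $\|H_2\|\le C$, again except with exponentially small probability. For any $w=w_E+w_\perp$,
$$\|w_\perp\|^2\le w^\top H_1w/\lambda,\qquad \tfrac12\|w_E\|^2\le w_E^\top H_2w_E\le2w^\top H_2w+2C\|w_\perp\|^2 .$$
Hence $H_1+H_2\succeq cI$. ∎

## Appendix B. The weights, and proof of Theorem 3.1(i)

Let $\mathcal E_0$ be the event that the bounds in (A3) hold and $\|\mathbf Z\|\le C\sqrt n$. Under (B) put $\mathcal E=\mathcal E_0$. Under (P), $\mathcal E$ also requires $\max_m\|\hat b_m\|\le R$. In both cases $\mathcal E$ holds whp.

**Lemma B.1.** *Fix $R'$. On $\mathcal E_0$ and for large $n$, $L_m$ is $c(R')$-strongly convex on $\{\|b\|\le R'\}$. The same holds after deleting any one summand.*

*Proof.* For such $b$ we have $\|\mathbf Zb\|^2\le CR'^2n$. So for a large constant $C'$, at most $cn/2$ indices have $|Z_i^\top b|>C'$. Remove these, and the deleted index, from a set $J_{m'}\subset I_m$. On the remaining indices $\ell''$ is bounded below, and (A3) bounds the Hessian of the loss. ∎

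Let $W^T$ and $V_n^T$ be computed with every $\omega_m^t$ clipped to $[-T,T]$. Put
$$\Omega=1+\frac1n\sum_{m,t}\sum_{i\in K_m}\omega_m^t(X_i)^4 .$$

**Lemma B.2.** *We have $\Omega=O_P(1)$, $\|W\|^2=O_P(n)$ and $\|W\|_\infty=O_P(n^{1/4})$. On $\mathcal E$, $|V_n-V_n^T|\le C\Omega/T$ for all $T\geq 1$.*

*Proof.* Under (B), $\Omega=O_P(1)$ by Markov's inequality, conditionally on each training fold.

Under (P), fix $m,t$ and suppress them. Delete observation $i$ from $L_m$, if it is present. Let $b^{(i)}$ be the least-norm minimizer of the result over $\{b\in\mathcal B:\|b\|\le R\}$. It is independent of observation $i$. On $\mathcal E$ the deleted summand is $C/\sqrt n$-Lipschitz, so Lemma B.1 gives
$$\|\hat b-b^{(i)}\|\le C/\sqrt n,\qquad \|\mathbf Z(\hat b-b^{(i)})\|\le C. \tag{8}$$
Hence $\omega(X_i)\le C\exp|Z_i^\top b^{(i)}|$ on $\mathcal E$. By (A1), $\mathbb E[\Omega1_{\mathcal E}]\le C$.

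On $\mathcal E$, the vector $W$ is an affine function of the values $(\omega_m^t(X_i))_{i\in K_m}$. Its linear part has norm at most $C$, and its constant part has norm at most $C\sqrt n$. Clipping changes $\omega$ by at most $\omega^2/T$. Thus $\|W\|$ and $\|W^T\|$ are at most $C\sqrt{n\Omega}$, and $\|W-W^T\|\le C\sqrt{n\Omega}/T$. This gives the claims on $\|W\|$ and $V_n^T$.

It remains to bound $\|W\|_\infty$. All the values $|\omega_m^t(X_i)|$ in (1) are at most $\omega_*=(n\Omega)^{1/4}$. Fix $m,t$ and $i\in J_m$ with $A_i^t=1$, and let $H_{(i)}$ omit observation $i$. By Sherman–Morrison, $|Z_i^\top\hat\eta|\le|Z_i^\top H_{(i)}^{-1}u|$.

Under (B), $u$ does not involve observation $i$, and we put $u^{(i)}=u$. Under (P), obtain $u^{(i)}$ from $u$ by deleting the $i$th summand and replacing $\hat b$ by $b^{(i)}$. Since $\log\omega$ is 1-Lipschitz in $Z^\top b$, (8) gives $\|u-u^{(i)}\|\le C\omega_*/\sqrt n$. In both cases, on $\mathcal E$,
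$$|Z_i^\top\hat\eta|\le|Z_i^\top\eta^{(i)}|+C\omega_*,\qquad \eta^{(i)}=H_{(i)}^{+}u^{(i)},$$
where $+$ denotes the pseudoinverse. The vector $\eta^{(i)}$ is independent of observation $i$, and $\max_i\|\eta^{(i)}\|=O_P(1)$. By (A1) and a union bound, $\max_i|Z_i^\top\eta^{(i)}|=O_P(\sqrt{\log n})$. ∎

**Proof of Theorem 3.1(i).** Lemma B.2 gives $V_n=O_P(1)$. The intercept coordinate of (1) gives $\sum_iW_i^t=n$ for both $t$. Hence $\|W\|^2\ge4n$ and $V_n\ge c$ on $\mathcal E$.

Put $U_n=\sqrt n(\tau_n-\tau)/s_n$, or an independent standard normal variable if $s_n=0$. The variable $Z^\top\delta-\tau$ is a linear form in $Z$, and $\mathbb EZZ^\top\succeq cI$. By (A1), its $L^3$ norm is at most $C$ times its $L^2$ norm. Since $0\le e_i\le C$ and $\bar e_n\ge1$, Lyapunov's theorem gives $U_n\xrightarrow{d}N(0,1)$.

Let $\mathcal F$ be generated by all $(X_i,A_i)$, the seeds and $U_n$. Put $U_n'=(nV_n)^{-1/2}\sum_iW_i\epsilon_i$. Given $\mathcal F$, the weights are fixed and the errors are independent. By the Berry–Esseen theorem, the conditional law of $U_n'$ is within Kolmogorov distance
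$$C\|W\|_\infty/\|W\|=O_P(n^{-1/4})$$
of $N(0,1)$. As $U_n$ is $\mathcal F$-measurable, the pair converges jointly. Identity (2) completes the proof. ∎

## Appendix C. Self-averaging

Assume (P) and fix $T$. In this appendix and the next, constants may depend on $T$.

Let $\Theta=(b,\eta)$ be the $d\times3M$ matrix with columns $b_m$ and $\eta_m^t$. Let $u_m^t(b_m)$ and $W_i(\Theta)$ be given by the formulas of Section 3, with $b_m,\eta_m^t$ in place of $\hat b_m,\hat\eta_m^t$ and with $\omega$ clipped at $T$. The clipped $\omega$ is a bounded Lipschitz function of $Z^\top b_m$. Define
$$L(b)=\sum_mL_m(b_m),\qquad Q(\Theta)=\frac1n\sum_i\sigma_i^2W_i(\Theta)^2,$$
$$G(\Theta)=\sum_{m,t}\Big\{\tfrac12\eta_m^{t\top}H_m^t\eta_m^t-\eta_m^{t\top}u_m^t(b_m)\Big\}.$$
Let $\hat\Theta=(\hat b,\hat\eta)$, where $\hat\eta$ now minimizes $G(\hat b,\cdot)$. On $\mathcal E$ we have $\|\hat\Theta\|\le C$ and $Q(\hat\Theta)=V_n^T$.

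Let $\mathcal D$ be a deterministic product of nonempty compact sets, one for each column. We require that it lies in a ball of fixed radius and that its $b$-columns lie in $\mathcal B$. For $\alpha,s\in[0,1]$ put
$$F_{\alpha,s}=L+\alpha G+sQ,\qquad \Phi_{\alpha,s}=\min_{\mathcal D}F_{\alpha,s}.$$
We can write $F_{\alpha,s}=n^{-1}\sum_i\phi_i(\Theta^\top Z_i)+\sum_m\rho_m(b_m)$, where $\phi_i$ depends on the data only through $(A_i,\sigma_i^2)$. Since $\ell\ge0$, the definitions give
$$-C\|r\|\le\phi_i(r)\le C(1+\|r\|^2),\qquad |\phi_i(r)-\phi_i(r')|\le C(1+\|r\|+\|r'\|)\|r-r'\|. \tag{9}$$
So the unpenalized part of $F_{\alpha,s}$ is $C(1+\|\mathbf Z\|^2/n)$-Lipschitz on $\mathcal D$. In the same way, $G$ and $Q$ are bounded and Lipschitz on $\mathcal D$ when $\mathcal E$ holds.

**Lemma C.1.** *(a) $\operatorname{Var}\Phi_{\alpha,s}\le C/n$.*

*(b) On $\mathcal E\cap\{\hat\Theta\in\mathcal D\}$, for all $\alpha\in(0,1]$,*
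$$\Big|V_n^T-\frac{\Phi_{\alpha,\alpha^2}-\Phi_{\alpha,0}}{\alpha^2}\Big|\le C\alpha^{1/4}.$$

*Proof.* (a) Let $\Theta^*$ be a measurable minimizer. Resample observation $i$ and evaluate the new objective at $\Theta^*$. By (9), the minimum increases by at most
$$\frac Cn\big(1+\|\Theta^{*\top}Z_i'\|^2+\|\Theta^{*\top}Z_i\|\big).$$
The new point $Z_i'$ is independent of $\Theta^*$, so $\mathbb E\|\Theta^{*\top}Z_i'\|^4\le C$. Also $\sum_i\|\Theta^{*\top}Z_i\|^2\le C\|\mathbf Z\|^2$. Efron–Stein gives the claim.

(b) For $s\in\{0,\alpha^2\}$ let $\Theta_s=(b_s,\eta_s)$ minimize $F_{\alpha,s}$ on $\mathcal D$. Comparison with $\hat\Theta$ gives $L(b_s)-L(\hat b)\le C\alpha$. By Lemma B.1, $\|b_s-\hat b\|\le C\sqrt\alpha$.

Comparison with $(b_s,\hat\eta)\in\mathcal D$ gives $G(b_s,\eta_s)\le G(b_s,\hat\eta)+C\alpha$. Since $G$ is Lipschitz, $G(\hat b,\eta_s)\le G(\hat b,\hat\eta)+C\sqrt\alpha$. By (A3), $G(\hat b,\cdot)$ is strongly convex, so $\|\eta_s-\hat\eta\|\le C\alpha^{1/4}$.

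Thus $|Q(\Theta_s)-V_n^T|\le C\alpha^{1/4}$ for both values of $s$. Finally, optimality gives
$$\alpha^2Q(\Theta_{\alpha^2})\le\Phi_{\alpha,\alpha^2}-\Phi_{\alpha,0}\le\alpha^2Q(\Theta_0).\qquad∎$$

**Proof of Theorem 3.1(ii).** Let $\mathcal D$ be a product of balls that contains $\hat\Theta$ on $\mathcal E$. Let a tilde mark quantities computed from an independent copy of the data. By Lemma C.1,
$$|V_n^T-\tilde V_n^T|\le C\alpha^{1/4}+o_P(1)$$
for each fixed $\alpha$. Hence $V_n^T-\tilde V_n^T=o_P(1)$. Letting $T\to\infty$ in Lemma B.2 gives $V_n-\tilde V_n=o_P(1)$.

If $v_n$ is a median of $V_n$, then $\Pr(|V_n-v_n|>r)\le2\Pr(|V_n-\tilde V_n|>r)\to0$ for every $r>0$. Part (i) now gives the CLT and the bounds on $\Sigma_n$. ∎

## Appendix D. Universality

We work under the hypotheses of Theorem 3.2. Independence of the entries gives (A1) and (A4). Put $g_1=g$ and $g_0=1-g$. For a unit vector $w$, the Cauchy–Schwarz inequality gives
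$$w^\top\Gamma_tw\ge\min_{|s|\le r}g_t(s)\,\big\{1-C\Pr(|X^\top\beta|>r)^{1/2}\big\}\ge c$$
for a large constant $r$. The values of $\pi_t$ in the two models differ by $o(1)$, by the CLT for $X^\top\beta$. Proposition 2.1 therefore gives (A3) in both models.

Put $a_n=\|\beta\|_\infty+\sqrt{\log n/n}$. We index the intercept by $j=0$.

**Lemma D.1.** *In either model, if (P) holds, then whp every entry of $\hat\Theta$ outside the intercept row is at most $Ca_n$ in absolute value.*

*Proof.* For $j\ge1$ let $\mathcal G_j$ be generated by the treatments and all covariate columns except the $j$th. Given $\mathcal G_j$, the variables $X_{ij}$, $i\le n$, are independent. Relative to its original law, $X_{ij}$ has density proportional to
$$x\mapsto g_{A_i}(s_i+\beta_jx)/g_{A_i}(s_i),\qquad s_i=\sum_{k\ne j}\beta_kX_{ik}.$$
This ratio lies between $e^{-C|\beta_jx|}$ and $e^{C|\beta_jx|}$. So the conditional law has mean $O(|\beta_j|)$ and bounded $\psi_2$-norm. Let $r^{[j]}\in\mathbb R^n$ be $\mathcal G_j$-measurable. By Hoeffding's inequality and a union bound, whp
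$$\Big|\frac1n\sum_iX_{ij}r_i^{[j]}\Big|\le Ca_n\frac{\|r^{[j]}\|}{\sqrt n}\quad\text{for all }j\geq 1. \tag{10}$$

Fix $m,t$ and suppress them. Let $b^{[j]}$ be the least-norm minimizer of $L_m$ over $\{b\in\mathcal B:\|b\|\le R,\ b_j=0\}$. It is $\mathcal G_j$-measurable. Put $\gamma_j=\mathbb P_{I_m}[X_j\ell'(Z^\top b^{[j]},A)]$. Since $|\ell'|\le1$, (10) gives $\max_j|\gamma_j|\le Ca_n$ whp.

Work on $\mathcal E$, and consider the directional derivative of $L_m$ at $b^{[j]}$ towards $\hat b$. Because the penalty is separable, it is a sum over coordinates. The coordinates other than $j$ contribute a nonnegative amount, since $\hat b$ with its $j$th entry set to zero is feasible. Coordinate $j$ contributes at least $\gamma_j\hat b_j$, since the penalty is minimal at zero. By Lemma B.1,
$$0\ge L_m(\hat b)-L_m(b^{[j]})\ge\gamma_j\hat b_j+c\|\hat b-b^{[j]}\|^2 .$$
As $|\hat b_j|\le\|\hat b-b^{[j]}\|$, we obtain $|\hat b_j|\le\|\hat b-b^{[j]}\|\le Ca_n$.

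Next let $\eta^{[j]}$ minimize $\frac12\eta^\top H\eta-\eta^\top u(b^{[j]})$ subject to $\eta_j=0$; set it to zero if there is no unique minimizer. It is $\mathcal G_j$-measurable, and it is bounded on $\mathcal E$. The vector $H\eta^{[j]}-u(b^{[j]})$ vanishes outside coordinate $j$. That coordinate has the form in (10) with $\|r^{[j]}\|\le C\sqrt n$. Since $u(\cdot)$ is Lipschitz on $\mathcal E$,
$$|\hat\eta_j|\le\|\hat\eta-\eta^{[j]}\|\le C\|u(\hat b)-u(b^{[j]})\|+C\|H\eta^{[j]}-u(b^{[j]})\|\le Ca_n.\qquad∎$$

Now let $\mathcal D$ be the product of balls from Appendix C, restricted so that all entries outside the intercept row are at most $\sqrt{a_n}$ in absolute value. By Lemma D.1, under (P) it contains $\hat\Theta$ whp.

**Lemma D.2.** *For this $\mathcal D$ and fixed $\alpha,s$, the values of $\mathbb E\Phi_{\alpha,s}$ in the two models differ by $o(1)$.*

*Proof. Step 1: smoothing.* Cover $\mathcal D$ by at most $e^{C_rn}$ compact subsets of diameter at most $r$. In each choose a point that minimizes the penalty, and call the resulting set $\mathcal N$. For fixed $\Lambda>0$ put
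$$\Psi=-\frac1{n\Lambda}\log\sum_{\Theta\in\mathcal N}e^{-n\Lambda F_{\alpha,s}(\Theta)}.$$
By the Lipschitz bound following (9), $\mathbb E|\Psi-\Phi_{\alpha,s}|\le Cr+C_r/\Lambda$ in both models. It suffices to compare $\mathbb E\Psi$ for fixed $r$ and $\Lambda$.

*Step 2: swapping.* Replace the pairs $(X_i,A_i)$ by their Gaussian counterparts one at a time. At step $i$, let $\mu$ be the Gibbs probability measure on $\mathcal N$ built from the penalty and the other observations. It is independent of observation $i$. Conditionally on the other observations, the step changes the mean of $\Psi$ by $(n\Lambda)^{-1}$ times
$$\mathbb E\log\mathcal Y-\mathbb E\log\mathcal Y',\qquad\text{where }\ \mathcal Y=\int e^{-\Lambda\phi_i(\Theta^\top Z_i)}\,\mu(d\Theta) \tag{11}$$
and $\mathcal Y'$ is the Gaussian version. We show that (11) is $o(1)$, uniformly in $i$ and in deterministic $\mu$. Summing over $i$ then proves the lemma.

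*Step 3: moments.* By (9), (A1) and Jensen's inequality, $\mathbb E\mathcal Y^2\le C$ and $\mathbb E(\log\mathcal Y)^2\le C$. Let $\mathcal Y_B$ be obtained by capping the integrand at $B$. Then $\mathbb E|\mathcal Y-\mathcal Y_B|\le C/B$. The same bounds hold for $\mathcal Y'$.

Fix an integer $k$ and integrate out $A_i$. The moment $\mathbb E\mathcal Y_B^k$ is the $\mu^{\otimes k}$-average of
$$\mathbb E\,\chi(\Theta_1^\top Z,\dots,\Theta_k^\top Z,\beta^\top X),$$
where $\chi$ belongs to a uniformly bounded family that is equi-Lipschitz on compact sets. The argument of $\chi$ has the same bounded mean and covariance in both models. Its coefficients on the entries of $X$ tend to zero uniformly.

Any sequence of choices of $i,\Theta_1,\dots,\Theta_k$ has a subsequence along which the mean and covariance converge and $\chi$ converges locally uniformly. Along it, the Lindeberg–Feller theorem gives the same limit in both models. Hence $\mathbb E\mathcal Y_B^k-\mathbb E(\mathcal Y_B')^k\to0$ uniformly.

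*Step 4: the logarithm.* Approximate by polynomials on $[0,B]$, and then let $B\to\infty$. This gives $\mathbb Ef(\mathcal Y)-\mathbb Ef(\mathcal Y')\to0$ uniformly, for each bounded Lipschitz $f$. Take $f$ to be the logarithm clipped to $[-B',B']$. Clipping changes each expectation by at most $C/B'$. Let $B'\to\infty$. ∎

**Proof of Theorem 3.2.** Suppose first that (P) holds in both models. Lemmas C.1, D.1 and D.2 let us repeat the proof of Theorem 3.1(ii), with the independent copy drawn from the Gaussian model. So the two values of $v_n$ differ by $o(1)$. The two values of $s_n^2$ are equal.

It remains to transfer the norm bound in (P). In this paragraph $\|b\|$ is the Euclidean norm of the stacked vector $(b_1,\dots,b_M)$. Let $b_\lambda$ and $\varphi(\lambda)$ be the minimizer and the minimum of $L(b)+\lambda\|b\|^2/2$. For fixed $\lambda>0$ these penalties are separable and strongly convex, so (P) holds for them in both models. Lemmas C.1(a), D.1 and D.2, with $\alpha=s=0$, show that the two values of $\varphi(\lambda)$ differ by $o_P(1)$. In either model, optimality gives
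$$\tfrac\lambda4\|b_\lambda\|^2\le\varphi(\lambda)-\varphi(\lambda/2)\le\tfrac\lambda4\|b_{\lambda/2}\|^2 .$$
In the Gaussian model $\|b_{\lambda/2}\|\le\|\hat b\|\le R_1:=\sqrt MR$ whp. Hence $\|b_\lambda\|\le R_1+1$ whp in the other model.

By Lemma B.1, whp $L$ is $c$-strongly convex on the ball of radius $R_1+2$, with $c$ free of $\lambda$. Also $-\lambda b_\lambda$ is a subgradient of $L$ on $\mathcal B^M$ at $b_\lambda$. So for $b\in\mathcal B^M$ with $\|b-b_\lambda\|=1$,
$$L(b)\ge L(b_\lambda)-\lambda(R_1+1)+c/2>L(b_\lambda)$$
if $\lambda$ is small. By convexity, $L$ has a global minimizer of norm at most $R_1+2$. ∎

**Proof of Corollary 3.3.** Wasserstein-2 convergence makes the empirical laws of $n\beta_j^2$ uniformly integrable, so $\|\beta\|_\infty\to0$. The logistic link satisfies the condition on $g$, and $d/(\pi_t|S_a|)\to2\kappa_a<1$.

In the Gaussian model (P) holds for the ridge fit. For the MLE below the threshold of [5], Theorem 2 of [16] gives constants $\alpha_\star$ and $C_\star$ with $\|\hat b-\alpha_\star\beta\|^2\to C_\star$ in probability. So (P) holds there too.

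In the Gaussian model, Theorem 3.1(ii) and the CLT of [3] together force $\Sigma_n\to\sigma_{cf}^2$. By Theorem 3.2, the same limit holds in the non-Gaussian model. Apply Theorem 3.1(ii) once more. ∎

## Appendix E. Proof of Theorem 3.4

Proposition 2.1 gives (A3). Fix $t$ and take $(a,a')=(1,2)$. By symmetry it suffices to show that $\mathbb P_{S_3}(W^t)^2=\mathcal V_{12}^t+o_P(1)$. With $\tilde Z$ as in Appendix A, put
$$\nu_a=P[f_a\tilde Z],\qquad \xi_1=(\mathbb P_{S_2}-P)[f_1\tilde Z],\qquad \xi_2=(\mathbb P_{S_1}-P)[f_2\tilde Z].$$
Then $\psi_a=\tilde Z^\top\nu_a$, $D_{12}=\nu_1^\top\xi_2$ and $D_{21}=\nu_2^\top\xi_1$.

Clipping at $T$ changes $\omega_a$ by $O_P(1)/T$, both in $L^2(P)$ and in the empirical $L^2$ norm of the other folds. It therefore changes $\nu_a$, $\xi_a$ and the right side of (3) by $O_P(1)/T$. By the proof of Lemma B.2, the same is true of $\mathbb P_{S_3}(W^t)^2$. So we may assume $|\omega_a|\le T$.

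**Lemma E.1.** *For arbitrary bounded learners, $\mathbb E(\xi_1^\top\xi_2)^2\le CN^{-1/3}$.*

*Proof.* Condition on the seeds. Attach an independent copy to each observation, and write $O_i=(X_i,A_i,X_i',A_i')$. Define
$$\mathbf M_i=(\tilde Z_i,-\tilde Z_i')\in\mathbb R^{d\times2},\qquad \mathbf f_a(O_i)=\big(f_a(X_i,A_i),f_a(X_i',A_i')\big)^\top .$$
By symmetry, for every fixed value of the training fold $S_a$ and every $i\notin S_a$,
$$\mathbf M_i\mathbf f_a(O_i)\ \text{ has mean zero as a function of }O_i. \tag{12}$$
For $i\in S_2$ and $k\in S_1$ let $\Xi_{ik}=\mathbf f_1(O_i)^\top\mathbf M_i^\top\mathbf M_k\mathbf f_2(O_k)$. Then $\xi_1^\top\xi_2$ is the conditional mean of $N^{-2}\sum_{i,k}\Xi_{ik}$ given the original data. By Jensen's inequality it suffices to bound $N^{-4}\sum\mathbb E\Xi_{ik}\Xi_{i'k'}$.

Write $\Xi_{ik}\Xi_{i'k'}=\mathbf F_{ii'}^\top\mathbf G\mathbf F'_{kk'}$, where
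$$\mathbf F_{ii'}=\mathbf f_1(O_i)\otimes\mathbf f_1(O_{i'}),\quad \mathbf F'_{kk'}=\mathbf f_2(O_k)\otimes\mathbf f_2(O_{k'}),\quad \mathbf G=\mathbf M_i^\top\mathbf M_k\otimes\mathbf M_{i'}^\top\mathbf M_{k'} .$$
The first two are bounded vectors in $\mathbb R^4$. By (A1), the entries of $\mathbf M_i^\top\mathbf M_k$ have $L^6$ norm at most $C\sqrt d$. So $\mathbb E\|\mathbf G\|^3\le Cd^3$.

Let $\mathcal S_a=(O_i)_{i\in S_a}$. For $k\ne k'$ define the Hoeffding projection
$$\Pi_{kk'}\mathbf F=\mathbb E[\mathbf F\mid\mathcal S_2,O_k,O_{k'}]-\mathbb E[\mathbf F\mid\mathcal S_2,O_k]-\mathbb E[\mathbf F\mid\mathcal S_2,O_{k'}]+\mathbb E[\mathbf F\mid\mathcal S_2].$$
Define $\Pi_{ii'}\mathbf F'$ in the same way with the folds exchanged. These projections are bounded, and they are orthogonal for different unordered pairs. Hence
$$\sum_{k\ne k'}\mathbb E\|\Pi_{kk'}\mathbf F_{ii'}\|^q\le C,\qquad \sum_{i\ne i'}\mathbb E\|\Pi_{ii'}\mathbf F'_{kk'}\|^q\le C,\qquad q=2,3. \tag{13}$$

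Suppose $k\ne k'$. Given $\mathcal S_2$, the vector $\mathbf G\mathbf F'_{kk'}$ depends only on $(O_k,O_{k'})$. By (12) it has mean zero in each argument. So we may replace $\mathbf F_{ii'}$ by $\Pi_{kk'}\mathbf F_{ii'}$ without changing $\mathbb E\Xi_{ik}\Xi_{i'k'}$.

Suppose that also $i\ne i'$. The projection $\Pi_{kk'}\mathbf F_{ii'}$ integrates $\mathbf f_1(O_i)\otimes\mathbf f_1(O_{i'})$ over values of the training fold, against a signed measure determined by $(O_k,O_{k'})$. Thus, given $\mathcal S_1$, the vector $(\Pi_{kk'}\mathbf F_{ii'})^\top\mathbf G$ depends only on $(O_i,O_{i'})$. By (12) it still has mean zero in each argument. So we may also replace $\mathbf F'_{kk'}$ by $\Pi_{ii'}\mathbf F'_{kk'}$.

We now sum the three types of terms, using (13).

- The terms with $i\ne i'$ and $k\ne k'$ total at most $C(N^2)^{1/3}(N^4d^3)^{1/3}(N^2)^{1/3}=CN^{8/3}d$, by Hölder's inequality.
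- The terms with $i=i'$ and $k\ne k'$ total at most $CN^{1/2}(N^3d^2)^{1/2}=CN^2d$, by Cauchy–Schwarz. The case $i\ne i'$, $k=k'$ is symmetric.
- The terms with $i=i'$ and $k=k'$ total at most $CN^2d$.

Divide by $N^4$ and use $d\le N$. ∎

Put $h=(\omega_1+\omega_2)/2$, $\nu=(\nu_1+\nu_2)/2$, $\xi=(\xi_1+\xi_2)/2$ and $u=\nu+\xi$. Let $H=\mathbb P_{S_3}[A^t\tilde Z\tilde Z^\top]$. For $i\in S_3$, (1) reads
$$W_i^t=A_i^t\{h(X_i)+\tilde Z_i^\top H^{-1}u\}.$$
The pair $(h,u)$ is independent of $S_3$, and $\|u\|\le C$ whp. Lemma A.1(b) holds along every bounded deterministic sequence, so we may apply it conditionally on $(h,u)$. Since $P[A^th\tilde Z]=P\tilde Z-\nu$, it gives
$$\mathbb P_{S_3}(W^t)^2=P[A^th^2]+2u^\top(P\tilde Z-\nu)+\frac{\|u\|^2}{1-\zeta_t}+o_P(1). \tag{14}$$

Given $S_a$ and its seed, $\xi_a$ is an average of $N$ i.i.d. centered vectors with covariance at most $CI$. Hence $\xi_a^\top P\tilde Z$ and $\xi_a^\top\nu_a$ are $o_P(1)$. The off-diagonal part of $\|\xi_a\|^2$ has second moment $O(d/N^2)$. By (5) with $B=I$, the diagonal part is $\zeta_tPf_a^2+o_P(1)$. With Lemma E.1 we obtain
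$$\xi^\top\nu=\tfrac14(D_{12}+D_{21})+o_P(1),\qquad \|\xi\|^2=\tfrac{\zeta_t}4(Pf_1^2+Pf_2^2)+o_P(1).$$
Expanding $u=\nu+\xi$, the right side of (14) equals
$$\Big\{P[A^th^2]+2\nu^\top(P\tilde Z-\nu)+\|\nu\|^2\Big\}+\frac{\zeta_t}{1-\zeta_t}\big(\|\nu\|^2+2\xi^\top\nu\big)+\frac{\|\xi\|^2}{1-\zeta_t}+o_P(1).$$
The expression in braces is $P[A^t(h+\tilde Z^\top\nu)^2]$, and $\|\nu\|^2=\frac14P[A^t(\psi_1+\psi_2)^2]$. This is (3). ∎

## Appendix F. Proof of Theorem 3.5

Work on $\mathcal E$, conditionally on $\mathcal F$. For any $\mathcal F$-measurable matrix $B$, (A2) gives $\operatorname{Var}(\epsilon^\top B\epsilon\mid\mathcal F)\le C\|B\|_F^2$.

The leverage of unit $i$ in its arm $t$ is $q_i/(1+q_i)$, where
$$q_i=Z_i^\top\Big(\sum_{j\ne i}A_j^tZ_jZ_j^\top\Big)^{-1}Z_i\le C$$
by (A3). A leave-one-out residual is the ordinary residual divided by one minus the leverage. So the vector of leave-one-out residuals is $B\epsilon$, with $B_{ii}=1$ and $\|B\|\le C$.

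Put $\mu_i=Z_i^\top\theta^{(A_i)}$, so that $\hat\sigma_i^2=(\mu_i+\epsilon_i)(B\epsilon)_i$. For $\mathcal F$-measurable numbers $a_i$, the sum $n^{-1}\sum_ia_i(\hat\sigma_i^2-\sigma_i^2)$ has conditional mean zero. Its conditional variance is at most
$$Cn^{-2}(1+\|\mu\|_\infty^2)\sum_ia_i^2. \tag{15}$$
By (A1), $\|\mu\|_\infty^2=O_P(\log n)$. Take $a_i=W_i^2$. Lemma B.2 gives $\sum_ia_i^2\le\|W\|_\infty^2\|W\|^2=O_P(n^{3/2})$. Hence $\hat V_n-V_n=o_P(1)$.

Let $\mathbf L$ have columns $l_i$. Then $\tilde\delta=\delta+\mathbf L\epsilon$, $\|\mathbf L\|\le C/\sqrt n$ and $\|\hat S\|\le C$. So $\tilde\delta^\top\hat S\tilde\delta$ has conditional mean $\delta^\top\hat S\delta+\sum_il_i^\top\hat Sl_i\sigma_i^2$ and conditional variance $O(1/n)$. Apply (15) with $a_i=nl_i^\top\hat Sl_i\le C$. Since $\delta^\top\hat S\delta=\operatorname{Var}(Z^\top\delta)+o_P(1)$, we get $\hat s_n^2-s_n^2=o_P(1)$.

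Parts (i) and (iii) now follow from (2), Theorem 3.1(i) and Slutsky's lemma. For (ii), the Cauchy–Schwarz inequality gives, whp,
$$\frac{n(\hat\tau-\tau)^2}{s_n^2+V_n}\le U_n^2+U_n'^2\xrightarrow{d}\chi^2_2,$$
and $\Pr\{\chi_2^2>2\log(1/\alpha_0)\}=\alpha_0$.

For (iv), let $k^*$ minimize $\Sigma_{n,k}+\upsilon_k$. Any two of these numbers lie within $r$ of each other with probability at most $2r/r_0$, uniformly in $n$. Hence $\hat k=k^*$ whp. The index $k^*$ is independent of the data, so (iii) applies conditionally on it. By its definition, $\Sigma_{n,k^*}\le\min_k\Sigma_{n,k}+r_0$. ∎
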